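# The Exact Convergence Threshold of Offline Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperating agents that learn from separate offline datasets see transition dynamics shaped by outdated teammates. Jiang and Lu correct these dynamics by *value deviation* and *transition normalization*. They prove that the resulting Bellman operator converges when $\gamma<1/(2\kappa-1)$, where $\kappa=r_{\max}/r_{\min}$ is the reward ratio. For $\gamma$ near $1$, this forces the rewards to be almost constant. In this paper, we characterize the exact threshold $\kappa^*(\gamma)$ for the same operator. Below it, the operator is a contraction on every dataset after a scalar change of variable. Above it, some dataset has two fixed points and a periodic orbit. We show that convergence is guaranteed for *all* discount factors if and only if $\kappa\le\kappa_0$, where $\kappa_0\approx9.51$ is defined by an explicit differential equation. We also show that $\kappa^*(\gamma)=\Theta(\gamma^{-2})$ and that $\gamma^2\kappa^*(\gamma)\to(11+5\sqrt5)/2$ as $\gamma\to0$.

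## 1 Introduction

Offline reinforcement learning (RL) replaces interaction with a fixed dataset [4]. In its decentralized multi-agent version, each agent holds a dataset that records only its own actions. The transitions in that dataset reflect how the teammates behaved during collection, so a good action can look poor because it was badly supported.

Jiang and Lu [8] address this by making the recorded next states equally likely and then reweighting them in proportion to their current values. The transition probabilities then move with the Q-function, and the usual convergence argument no longer applies. Their main theorem states that, for rewards in a positive interval $[r_{\min},r_{\max}]$, the modified Bellman operator is a contraction when $\gamma<r_{\min}/(2r_{\max}-r_{\min})$. At $\gamma=0.99$, this requires $\kappa=r_{\max}/r_{\min}<1.0051$. The condition can be met by adding a large constant to the rewards, but the value-based reweighting then changes each probability by less than $0.51\%$. The guarantee thus applies only where this correction is nearly switched off.

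In this paper, we determine when the operator converges. We introduce a *gauge*, a function of one real variable that weights an error according to the value at which it occurs. A gauge makes the operator a contraction on every dataset. Conversely, beyond the reward ratios that admit a gauge, we construct a dataset with several fixed points, so no other proof technique can extend the range. We then compute the threshold at both ends of the discount range and find its order throughout. In particular, the restriction on $\gamma$ disappears for $\kappa\le\kappa_0\approx9.51$, and this constant is optimal. For arbitrary $\kappa$, the condition $\gamma\le2/\sqrt\kappa$ suffices, and the square root is optimal.

## 2 Preliminaries

We fix one agent, drop its index, and consider the infinite-horizon problem with $\gamma\in(0,1)$. The state space is finite, and each state has a finite nonempty set of actions in the dataset. Write $V(s)=\max_aQ(s,a)$.

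Transition normalization [8] yields the kernel $p(\cdot|s,a)$ that is uniform on the recorded next states of $(s,a)$. Value deviation multiplies it by $1+(V(s')-\mathbb EV)/|\mathbb EV|$ and renormalizes. For positive values, the **modified transition probability** is therefore
$$\hat P(s'|s,a)=\frac{p(s'|s,a)V(s')}{\sum_{\hat s}p(\hat s|s,a)V(\hat s)}.$$
This is invariant under scaling $V$. We may thus divide the rewards by $r_{\min}$ and the Q-values by $r_{\min}/(1-\gamma)$. The rewards then lie in $[1,\kappa]$, and the operator of [8] becomes
$$\mathcal TQ(s,a)=(1-\gamma)r(s,a)+\gamma L_{s,a},\qquad L_{s,a}=\sum_{s'}\hat P(s'|s,a)V(s').$$
It preserves the box $\mathcal Q=\{Q:1\le Q\le\kappa\}$.

An **instance** consists of finite state and action sets, a reward in $[1,\kappa]$, and an arbitrary kernel $p$. Our positive results hold for all instances, so they also cover value deviation used alone. Our counterexamples are **basic instances**: they have one action, a reward depending only on the state, and a kernel that is uniform on each of its supports. These lie within the model of [8]. For example, they arise when a teammate's action selects the next state.

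The difficulty is visible in the derivative
$$\frac{\partial L_{s,a}}{\partial V(s')}=\hat P(s'|s,a)\Big(2-\frac{L_{s,a}}{V(s')}\Big),\tag{1}$$
which is negative at a next state with $V(s')<L_{s,a}/2$. Two next states of values $1$ and $6$ give $L_{s,a}=37/7$. Raising the first value to $2$ *lowers* $L_{s,a}$ to $5$.

## 3 Convergence Threshold

We first show how far contraction in the maximum norm can go. We then characterize the true threshold and evaluate it.

### 3.1 Contraction in the Maximum Norm

**Proposition 1.** *The supremum over all instances of the Lipschitz constant of $\mathcal T$ on $(\mathcal Q,\|\cdot\|_\infty)$ is $\gamma\Lambda(\kappa)$, where, with $d=\kappa-1/\kappa$,*
$$\Lambda(\kappa)=\begin{cases}1,&\kappa\le1+\sqrt2,\\ d/4+1/d,&\kappa>1+\sqrt2.\end{cases}$$

The proof is in Appendix A.1. This replaces the constant $2\kappa-1$ of [8] by the optimal one. It also shows that the maximum norm cannot cover all discount factors beyond $\kappa=1+\sqrt2$, and that it requires $\gamma=O(1/\kappa)$.

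### 3.2 Gauges

A **gauge** on $[1,\kappa]$ is a continuous function $w:[1,\kappa]\to(0,\infty)$ such that
$$\gamma\,\mathbb E_{v\sim q}\Big[\Big|2-\frac Lv\Big|\,w(v)\Big]<w\big(\gamma L+(1-\gamma)r\big),\qquad L=\mathbb E_{v\sim q}[v],\tag{2}$$
for every probability measure $q$ on $[1,\kappa]$ and every $r\in[1,\kappa]$. Gauges on other positive intervals are defined in the same way. By scaling, their existence depends only on the ratio of the endpoints. Define
$$\kappa^*(\gamma)=\sup\{\kappa:\text{there is a gauge on }[1,\kappa]\}.$$
Although (2) involves no states, actions or dataset, it determines the worst-case behavior of $\mathcal T$.

**Theorem 1.** *Let $\gamma\in(0,1)$.*

*(a) If $\kappa<\kappa^*(\gamma)$, there are $\rho<1$ and a $C^1$ function $\Phi$ with $\Phi'>0$, depending only on $(\gamma,\kappa)$, such that in every instance*
$$\|\Phi(\mathcal TQ)-\Phi(\mathcal TQ')\|_\infty\le\rho\,\|\Phi(Q)-\Phi(Q')\|_\infty\qquad(Q,Q'\in\mathcal Q),$$
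*where $\Phi$ acts entrywise. Moreover, $\mathcal T$ has a unique positive fixed point, and $\mathcal T^nQ$ converges to it geometrically for every positive $Q$.*

*(b) If $\kappa>\kappa^*(\gamma)$, there is a basic instance in which $\mathcal T$ has two distinct fixed points and an orbit of period two in $\mathcal Q$.*

The proof is in Appendix A.2.

### 3.3 Critical Reward Ratio

Let $f(x)=x(1-x)$. Define $H=f$ on $[1/2,1]$, and continue $H$ to $0<x\le1/2$ by
$$H'(x)=\max_{2x\le y\le1}\frac{y-2x}{x(y-x)}\big(f(y)+H(x)\big),\qquad H(1/2)=1/4.\tag{3}$$
Let $x_0$ be the largest zero of $H$ below $1/2$, and set $\kappa_0=1/x_0$. We prove that $8<\kappa_0\le10$. Numerical integration gives $\kappa_0\approx9.51$; no proof uses this approximation.

**Theorem 2.** *The threshold has the following properties.*

*(a) $\kappa^*(\gamma)>\kappa_0$ for every $\gamma\in(0,1)$, and $\lim_{\gamma\to1}\kappa^*(\gamma)=\kappa_0$.*

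*(b) $4+8(1-\gamma)/\gamma^2<\kappa^*(\gamma)\le260/\gamma^2$ for every $\gamma\in(0,1)$.*

*(c) $\lim_{\gamma\to0}\gamma^2\kappa^*(\gamma)=\phi^5=(11+5\sqrt5)/2$, where $\phi=(1+\sqrt5)/2$.*

The proof is in Appendix A.3. Since $4+8(1-\gamma)/\gamma^2\ge4/\gamma^2$, the two theorems give the following replacement for the condition of [8].

**Corollary 1.** *The iteration converges to a unique fixed point for every instance, every positive initialization and every $\gamma\in(0,1)$ if and only if $r_{\max}/r_{\min}\le\kappa_0$. For any reward ratio, it converges whenever $\gamma\in(0,1)$ satisfies $\gamma\le2\sqrt{r_{\min}/r_{\max}}$.*

## 4 Related Work

### 4.1 Decentralized Multi-Agent RL

The operator and its first convergence theorem are due to Jiang and Lu [8], which is the closest work. Other decentralized methods, surveyed in [10], include Distributed Q-learning [11], I2Q [6], best possible Q-learning [7], and online correction of the offline dynamics [9]. These methods use different updates and rely on interaction with the environment. We know of no later improvement of the convergence condition in [8].

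### 4.2 Non-monotone Operators

The backup $L_{s,a}$ is a weighted contraharmonic mean, and means with value-dependent weights are known to fail monotonicity [13]. Uniqueness results for recursive utility that assume a monotone certainty equivalent, such as [14], therefore do not apply. For value-dependent weights over *actions*, Asadi and Littman [1] exhibit multiple fixed points of the Boltzmann operator, and Gan et al. [5] give a sufficient condition for a related operator to contract in the maximum norm.

Two of our tools have clear precedents. Proving contraction after a scalar change of variable is the potential method for tree recursions in spin systems [12, 3]. Passing from spectral radii to a common weight vector is familiar for nonnegative matrices with independently chosen rows [2]. We prove the versions that we need.

## 5 Examples

Table 1 compares the reward ratios covered by the different conditions. Its last row uses only the explicit lower bounds of Theorem 2.

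**Table 1.** Reward ratios up to which convergence is guaranteed (rounded).

| | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=0.99$ |
|---|---|---|---|
| Jiang and Lu [8] | 5.5 | 1.5 | 1.005 |
| Proposition 1 | 39.9 | 7.6 | 2.68 |
| Theorems 1 and 2 | 724 | 20 | $\kappa_0\approx9.51$ |

For instance, suppose that rewards range from $1$ to $6$, like the payoffs of the matrix game in [8]. The earlier theorem requires $\gamma<1/11$, whereas Corollary 1 covers every $\gamma<1$.

## 6 Conclusion

We have identified the boundary between guaranteed convergence and non-uniqueness under value deviation and transition normalization, together with its sharp constants as $\gamma\to1$ and $\gamma\to0$. For intermediate $\gamma$, the threshold is characterized by (2), but we have no closed form and do not settle the single value $\kappa=\kappa^*(\gamma)$. As in [8], the theory concerns the tabular operator, without clipping or function approximation.

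## A Proofs

Throughout, $\mathbb E$ denotes expectation over $v\sim q$, and $L=\mathbb Ev$.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $q$ be a probability measure on $[1,\kappa]$ with $L>2$. Let $F$ be convex on $[1,L/2]$ and concave on $[L/2,\kappa]$. Then $\mathbb EF(v)\le(1-t)F(1)+tF(b)$ for some $t\in(0,1]$ and $b\in[L,\kappa]$ with $L=1+t(b-1)$.*

*Proof.* Spread the mass in $[1,L/2)$ to the points $1$ and $L/2$, preserving its mean. Then collapse all mass in $[L/2,\kappa]$ to its mean $b$. Neither step decreases $\mathbb EF$. ∎

The maximum over actions is nonexpansive. By (1), the upper bound therefore follows from $\mathbb E|2-L/v|\le\Lambda(\kappa)$. If $L\le2$, this expectation equals $2-L\,\mathbb E[1/v]\le1$. If $L>2$, Lemma 1 bounds it by
$$(1-t)(L-2)+t(2-L/b)=2t-1+t(1-t)(b-1/b)\le2t-1+t(1-t)d.$$
The maximum of the last expression over $t\in[0,1]$ is $\Lambda(\kappa)$.

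For the lower bound, take a basic instance and a state whose successors have values $1$ and $\kappa$. Varying the numbers of such successors gives a dense set of $\hat P$-masses $t$ at $\kappa$. By (1), the gradient of $L_{s,a}$ has $\ell_1$-norm at least $2t-1+t(1-t)d$. The Lipschitz constant of a $C^1$ function on a box is the supremum of that norm. ∎

### A.2 Proof of Theorem 1

The pairs $(q,r)$ form a compact set under weak convergence, and the ratio of the two sides of (2) is continuous. For a gauge, this ratio therefore has a maximum $\rho<1$. By the same compactness, a gauge extended by a constant remains a gauge on a slightly longer interval. Restrictions of gauges are gauges. Hence
$$\text{a gauge on }[1,\kappa]\text{ exists if and only if }\kappa<\kappa^*(\gamma).\tag{4}$$

**Part (a).** Let $w$ be a gauge and $\Phi(v)=\int_1^vdx/w(x)$. Put $D=\|\Phi(Q)-\Phi(Q')\|_\infty$. Since $\Phi$ is increasing, $\|\Phi(V)-\Phi(V')\|_\infty\le D$. The path
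$$V_t=\Phi^{-1}\big((1-t)\Phi(V)+t\Phi(V')\big),\qquad 0\le t\le1,$$
thus satisfies $|\dot V_t|\le D\,w(V_t)$ entrywise.

Fix $(s,a)$. Let $q_t$ be the law of $V_t(s')$ under the kernel $\hat P$ built from $V_t$. Let $L_t$ be its mean, and put $u_t=(1-\gamma)r(s,a)+\gamma L_t$. By (1),
$$\Big|\frac d{dt}\Phi(u_t)\Big|\le\frac{\gamma D\,\mathbb E_{q_t}\big[|2-L_t/v|\,w(v)\big]}{w(u_t)}\le\rho D.$$
Integrating proves the contraction. Since $\Phi$ is bi-Lipschitz, Banach's theorem gives geometric convergence in the maximum norm on $\mathcal Q$.

For any positive $Q$, we have $1-\gamma+\gamma\min Q\le\mathcal TQ\le(1-\gamma)\kappa+\gamma\max Q$. The iterates therefore eventually enter the invariant box with entries in $[1-\varepsilon,\kappa+\varepsilon]$. For small $\varepsilon$, this interval has a gauge, and the same argument applies there. This gives convergence from every positive $Q$, and hence uniqueness.

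**Part (b).** Write $K=\kappa^*(\gamma)<\kappa$. Suppose that every basic instance with reward ratio at most $\kappa$ has only one positive fixed point. We construct a gauge on $[1,K]$, contradicting (4).

Choose $\delta>0$ so small that, with $\delta'=\delta/(1-\gamma)$, the interval $I=(1-4\delta',K+4\delta')$ has positive endpoints of ratio less than $\kappa$. Let $I_0=[1-3\delta',K+3\delta']$. For a mesh $0<m\le\delta/4$, let $G=m\mathbb Z\cap[1-\delta,K+\delta]$.

Call a distribution $q_g$ on $G$, with mean $L_g$, *admissible for* $g\in G$ if
$$r_g:=\frac{g-\gamma L_g}{1-\gamma}\in I_0.$$
The admissible distributions form a compact set containing the point mass at $g$. Choosing one for each $g$ defines a matrix
$$J_{gv}=\gamma\,q_g(v)\,(2-L_g/v)\qquad(g,v\in G).$$
Let $|J|$ be its entrywise absolute value, and let $\operatorname{spr}$ denote spectral radius.

*Step 1: every admissible choice has $\operatorname{spr}|J|\le1$.* Suppose instead that $\operatorname{spr}|J|>1$. Each $J_{gv}$ is a nonzero polynomial in the distributions, as the point mass at $v$ shows. So is $\det(\mathrm{Id}-J)$, since point masses at $g$ give $J=\gamma\,\mathrm{Id}$. Also, the map from $q_g$ to the distribution $p_g(v)\propto q_g(v)/v$ is a homeomorphism of the simplex. After a small perturbation, we may therefore assume that

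- all $r_g$ lie in $I$, and $\operatorname{spr}|J|>1$;
- all entries of $J$ are nonzero, and $\det(\mathrm{Id}-J)\ne0$;
- all $p_g(v)$ are rational.

For $t\in(0,1)$, consider the one-action instance on $G\times\{\pm1\}$ with reward $r_g$ at $(g,\sigma)$ and kernel
$$p\big((v,\sigma')\,|\,(g,\sigma)\big)=p_g(v)\,\frac{1+t\sigma\sigma'\operatorname{sgn}J_{gv}}2.$$
At $V^0(g,\sigma)=g$, the modified law of the next value is $q_g$, so $V^0$ is a fixed point. By (1), the Jacobian $M$ of $\mathcal T$ at $V^0$ acts as $J$ on functions even in $\sigma$, and as $t|J|$ on functions odd in $\sigma$. Thus
$$\det(\mathrm{Id}-M)=\det(\mathrm{Id}-J)\,\det(\mathrm{Id}-t|J|).$$
The Perron root of the positive matrix $|J|$ is simple, so the last factor changes sign at $t=1/\operatorname{spr}|J|\in(0,1)$. Choose a rational $t$ that makes the product negative.

The map $\mathcal T$ sends the closed cube with side $\bar I$ into its interior. Hence $\mathrm{Id}-\mathcal T$ has Brouwer degree $1$ on this cube. Its zero $V^0$ has index $-1$, so there is a second fixed point.

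It remains to make the kernel uniform. Let $n$ be a common denominator of its entries. Replace each state by $n$ copies, and let every copy of $s$ have as successors the first $n\,p(s'|s)$ copies of each $s'$. Both fixed points lift to this basic instance, contrary to our supposition.

*Step 2: there is a vector $z>0$ with $|J|z\le(1+m)z$ for every admissible choice.* For $\varepsilon>0$, define
$$F(z)_g=\max_{q_g}(|J|z)_g+\varepsilon\sum_vz_v,$$
where the maximum is over admissible $q_g$. Brouwer's theorem, applied to $F(z)/\|F(z)\|_1$ on the simplex, gives $z>0$ with $F(z)=\mu z$. The maximizing rows form an admissible $J$. Since $z$ is a positive eigenvector, $\mu=\operatorname{spr}(|J|+\varepsilon\mathbf 1\mathbf 1^\top)$. By Step 1 and uniform continuity of the spectral radius on compact sets, $\mu\le1+m$ for small $\varepsilon$.

*Step 3: from the grid to the interval.* With $C=\max_gz_g/\delta$, define the positive continuous function
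$$w(v)=\min_{g\in G}\big[z_g+C(|g-v|-\delta)_+\big]\qquad(v\in[1,K]).$$
Then $w(v)\le z_g$ whenever $|g-v|\le\delta$. In particular $w\le\max_gz_g$, so a minimizing $g$ is always within $2\delta$ of the argument.

Take $q$ on $[1,K]$, $r\in[1,K]$, and $u=\gamma L+(1-\gamma)r$. Choose $g\in G$ with $|g-u|\le2\delta$ and $z_g\le w(u)$. Round each $v$ to the smallest grid point $v'$ in
$$[v-\delta,\,v-\delta+m]\ \text{ if }v<L/2,\qquad[v+m,\,v+2m]\ \text{ if }v\ge L/2.$$
The mean $L'$ of $v'$ lies in $[L-\delta,L+2m]$. Hence $|(g-\gamma L')/(1-\gamma)-r|\le3\delta'$, and the law of $v'$ is admissible for $g$. Also $z_{v'}\ge w(v)$.

Put $a_+=(2-L/v)_+$, $a_-=(L/v-2)_+$ and $\eta=\delta/(2K)$.

- If $v<L/2$, then $L'-2v'\ge L-2v+\delta/2\ge(1+\eta)(L-2v)$ and $v'\le v$. So $|2-L'/v'|\ge(1+\eta)a_-$.
- If $v\ge L/2$, then $2v'-L'\ge2v-L$ and $v'\le(1+2m)v$. So $|2-L'/v'|\ge a_+/(1+2m)$.

Step 2 now gives
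$$\gamma\,\mathbb E\big[(a_++(1+\eta)a_-)\,w(v)\big]\le(1+m)(1+2m)\,w(u).\tag{5}$$

*Step 4: making the inequality strict.* We have $a_+\le v/L$ and $a_-\le K$. Choose $\tau\in(0,1)$ with $\beta:=\gamma(1+\tau K)<1$. Then
$$\gamma\,\mathbb E[a_++\tau a_-]\le\beta.\tag{6}$$
Let $\alpha\in(0,1)$ solve $(1+\eta)^\alpha\tau^{1-\alpha}=1$. Since $a_+a_-=0$, Hölder's inequality applied to (5) and (6) yields
$$\gamma\,\mathbb E\big[|2-L/v|\,w(v)^\alpha\big]\le\big((1+m)(1+2m)\big)^\alpha\beta^{1-\alpha}\,w(u)^\alpha.$$
Neither $\alpha$ nor $\beta$ depends on $m$. For small $m$, the function $w^\alpha$ is therefore a gauge on $[1,K]$, which is the desired contradiction.

Thus some basic instance has positive fixed points $V^1\ne V^2$. Scale its rewards into $[1,\kappa]$. Both fixed points then lie in $\mathcal Q$, by the bounds on $\mathcal TQ$ in part (a). Finally, take two copies of the state space and redirect each transition into the opposite copy. In this basic instance, $(V^1,V^1)$ and $(V^2,V^2)$ are fixed, while $\mathcal T$ exchanges $(V^1,V^2)$ and $(V^2,V^1)$. ∎

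### A.3 Proof of Theorem 2

**Lemma 2.** *The zero $x_0$ exists, and $8<\kappa_0\le10$. On $[x_0,1]$, the function $H$ is strictly concave and $H'$ is Lipschitz. For $x\in[x_0,1/2]$, the maximum in (3) is attained at some $y\ge1/2$. Finally,*
$$|2x-y|\,H(y)\le(2x-y)H(x)+xH'(x)(y-x)\qquad(x,y\in[x_0,1]).\tag{7}$$

*Proof. Existence.* On compact subintervals of $(0,1/2]$, the right side of (3) is locally Lipschitz in $(x,H)$ and globally Lipschitz in $H$. So $H$ exists and is unique. Both one-sided derivatives vanish at $1/2$, so $H'$ is locally Lipschitz on $(0,1]$.

Let $\psi_y(x)=\frac{y-2x}{x(y-x)}$, which is the logarithmic derivative of $x(y-x)$. By (3),
$$R_y(x)=\frac{H(x)+f(y)}{x(y-x)}$$
is nondecreasing on $(0,y/2]$. Taking $y=1$ gives $H\le f$. Taking $y=0.7$ gives $R_{0.7}(0.1)\le R_{0.7}(0.3)\le3.5$, that is, $H(0.1)\le0$. Hence $x_0$ exists and $\kappa_0\le10$.

*Shape.* On $[x_0,1/2]$, we have $H\ge0$, and therefore $H'\ge0$. Both factors in (3) are nonnegative and increase in $y$ for $y\le1/2$, so some maximizer has $y\ge1/2$.

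Let $x\in(x_0,1/2)$ be a point where $H''$ exists. A maximizer $y$ satisfies $y>2x$, so the function $\psi_y\cdot(f(y)+H)$ touches $H'$ from below at $x$. Their derivatives agree there, giving
$$H''(x)=(\psi_y'+\psi_y^2)(x)\,\big(f(y)+H(x)\big)=-2R_y(x)<0.$$
Together with $f''=-2$, this proves strict concavity.

*Inequality (7).* For $y\ge2x$, it follows from (3) and $H(y)\le f(y)$. For $y<2x$ and $x\le1/2$, concavity gives
$$(2x-y)\big(H(y)-H(x)\big)\le xH'(x)(y-x)-H'(x)(y-x)^2,$$
and $H'(x)\ge0$. For $y<2x$ and $x\ge1/2$, the bound $H\le f$ gives
$$(2x-y)\big(H(y)-H(x)\big)\le(2x-y)\big(f(y)-f(x)\big)=xf'(x)(y-x)-(1-y)(y-x)^2.$$

*The bound $\kappa_0>8$.* The identity
$$xf'(x)(y-x)-(y-2x)\big(f(y)+f(x)\big)=(1-y)(x^2+2xy-y^2)$$
shows that $f$ solves (3) on $[\sqrt2-1,1/2]$, so $H=f$ there. For $2x\le y\le1$, we have $\psi_y\le\psi_1=f'/f$ and
$$x\psi_y(x)f(y)=(y-x)(1-y)\Big(1-\frac{x^2}{(y-x)^2}\Big)\le\frac{(1-x)^2-x^2}4=\frac{1-2x}4.$$
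Therefore $(H/f)'\le\frac{1-2x}{4x^2(1-x)}$ on $[x_0,1/2]$. Integrating from $x_0$ to $\sqrt2-1$ gives
$$\kappa_0-\ln(\kappa_0-1)\ge5+\sqrt2-\ln\sqrt2>6.06>8-\ln7.$$
Since $t-\ln(t-1)$ increases for $t\ge2$, we get $\kappa_0>8$. ∎

Below, $\lambda=1/\gamma$. When verifying (2), we write $u=\gamma L+(1-\gamma)r$ and $W=\mathbb E[|2-L/v|\,w(v)]$.

**Part (a), lower bound.** On $[1,\kappa_0]$, put $w_0(v)=vH(1/v)\ge0$. It is strictly concave, since $w_0'$ is Lipschitz and $w_0''(v)=v^{-3}H''(1/v)<0$ almost everywhere. Setting $x=1/L$ and $y=1/v$ in (7), and multiplying by $Lv$, gives
$$|2-L/v|\,w_0(v)\le(2v-L)H(1/L)+H'(1/L)\,(L-v)/L.$$
Averaging yields $\mathbb E[|2-L/v|\,w_0(v)]\le w_0(L)$.

By concavity, the gap $w_0(u)-\gamma w_0(L)$ is nonnegative. It is positive when $1<L<\kappa_0$: this follows from strict concavity if $r\ne L$, and from $w_0(L)>0$ if $r=L$. Moreover,
$$\mathbb E|2-L/v|\le1+\mathbb E|v-L|\le1+2\min(L-1,\kappa_0-L)\le\kappa_0.$$
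So there is $\zeta>0$ such that $\gamma\,\mathbb E|2-L/v|<1$ whenever $L$ is within $\zeta$ of an endpoint. For such $L$, the function $w_0+\varepsilon$ satisfies (2) for every $\varepsilon>0$. For the remaining $L$, compactness bounds the gap below by some $D_0>0$, and (2) holds once $\varepsilon\kappa_0<D_0$. Hence $[1,\kappa_0]$ has a gauge, and (4) gives $\kappa^*(\gamma)>\kappa_0$.

**Part (a), upper bound.** Suppose that, for some $\kappa>\kappa_0$, the interval $[1,\kappa]$ has gauges $w_n$ for a sequence $\gamma_n\to1$. Normalize $w_n(2)=1/2$, and put
$$g(v)=\liminf_nw_n(v)/v\in[0,\infty],\qquad h(v)=H(1/v).$$
Then $g(2)=h(2)=1/4$. For $1\le v<L<L+\Delta\le\kappa$, apply (2) with $r=L$ and the distribution on $\{v,L+\Delta\}$ of mean $L$. Taking lower limits, with $0\cdot\infty=0$, gives
$$g(L)\ge A\,g(L+\Delta)+B\,g(v),\quad A=\frac{(L-v)(L+2\Delta)}{L(L+\Delta-v)},\quad B=\frac{\Delta\,|L-2v|}{L(L+\Delta-v)}.\tag{8}$$
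Put $k(L,v)=\frac{L-2v}{L(L-v)}$. Then $A=1+k\Delta+O(\Delta^2)$ and $B=|k|\Delta+O(\Delta^2)$, uniformly when $L-v$ is bounded away from zero.

First fix $b\in(1,2)$. Apply (8) with $v=1$ along a uniform partition of $[b,2]$, dropping the term with $B$. As the mesh tends to zero, we obtain
$$g(b)\ge\tfrac14\exp\int_b^2k(L,1)\,dL=\frac{b-1}{b^2}=h(b).$$
Since $h(1)=0$, it follows that $g\ge h$ on $[1,2]$.

Next take a uniform partition $2=L_0<\dots<L_N=\kappa_0$ of mesh $\Delta$. By (3) and Lemma 2, there are $v_j\in[1,\min(2,L_j/2)]$ with
$$h'(L_j)=-k(L_j,v_j)\big(h(v_j)+h(L_j)\big).$$
Let $A_j,B_j$ be the coefficients in (8) at $(L_j,v_j)$. Since $h'$ is Lipschitz and $L_j-v_j\ge1$,
$$h(L_j)=A_jh(L_{j+1})+B_jh(v_j)+O(\Delta^2).$$
Subtract this from (8) and use $g(v_j)\ge h(v_j)$. The differences $e_j=g(L_j)-h(L_j)$ satisfy $e_0=0$ and $A_je_{j+1}\le e_j+O(\Delta^2)$. Since $A_j=1+O(\Delta)$, we get $e_N\le O(\Delta)$. Letting $\Delta\to0$ gives $g(\kappa_0)\le h(\kappa_0)=0$.

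But (8) with $v=2$, $L=\kappa_0$ and $L+\Delta=\kappa$ gives $g(\kappa_0)>0$. This contradiction shows that $\limsup_{\gamma\to1}\kappa^*(\gamma)\le\kappa_0$.

**Part (b), lower bound.** Let $\kappa=4+8\lambda(\lambda-1)$. If $\kappa\le8$, part (a) applies. Otherwise $c:=2\lambda>5/2$, and we show that $w(v)=\min(v,c)$ is a gauge. Since $u\ge\gamma(L+\lambda-1)$, it suffices to prove
$$W<L+\lambda-1\qquad\text{and}\qquad W<2\lambda^2.$$
If $L\le2$, both follow from $W\le\mathbb E[2v-L]=L$.

If $L>2$, the integrand of $W$ is at most $L-2v$ on $[1,L/2]$. On $[L/2,\kappa]$, it equals the concave function $\min\{2v-L,\,c(2-L/v)\}$. Lemma 1 and $L/b\ge t$ give
$$W\le(1-t)(L-2)+t(2-t)\mu,\qquad\mu=\min(b,c).$$
Using $L\ge1+t(\mu-1)$ and then $\mu\le c$, we obtain
$$W-L\le-2+(2c+1)t-(2c-1)t^2\le\frac c2-\frac54+\frac1{2c-1}<\lambda-1.$$
Using instead $L\le1+t(\kappa-1)$, and writing $\nu=1-t$, we obtain
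$$W\le c+(\kappa-2)\nu-(\kappa+c-1)\nu^2\le c+\frac{(\kappa-2)^2}{4(\kappa+c-1)}<c+\frac{\kappa-4}4=2\lambda^2.$$
The strict inequality holds because $(c-1)(\kappa-4)>4$.

**Part (b), upper bound.** Put $L_u=1+\lambda(u-1)$. If $1\le v_1<L_u<v_2\le\kappa$, then (2) with $r=1$ shows that every gauge satisfies
$$w(u)>\gamma\,\frac{v_2-L_u}{v_2-v_1}\Big|2-\frac{L_u}{v_1}\Big|w(v_1)+\gamma\,\frac{L_u-v_1}{v_2-v_1}\Big(2-\frac{L_u}{v_2}\Big)w(v_2).\tag{9}$$
Suppose that $\kappa=260\lambda^2$ admits a gauge, and put $b=50\lambda$. Then $L_5\le b/10$ and $50\le L_b\le50\lambda^2$. Apply (9) with $(u,v_1,v_2)=(5,1,b)$ and with $(b,5,\kappa)$, keeping one term each time:
$$w(5)>\frac4{b-1}\cdot\frac{19}{10}\,w(b),\qquad w(b)>\frac{21}{26}\cdot\frac{\gamma(L_b-10)}5\,w(5)\ge\frac{21}{26}\cdot\frac{8(b-1)}{49}\,w(5).$$
The product of the two coefficients is $456/455>1$, a contradiction.

**Part (c), upper bound.** Fix $K>\phi^5$, and suppose that $[1,K\lambda^2]$ has a gauge along a sequence $\gamma\to0$. Put $X=w(\phi^2)$ and $Y=\gamma\,w(\phi^3\lambda)$. Apply (9) with $(u,v_1,v_2)=(\phi^2,\phi^2,\phi^3\lambda)$ and with $(\phi^3\lambda,\phi^2,K\lambda^2)$. Using $\phi^2=\phi+1$, we get
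$$X>(\phi^{-2}+o(1))X+(\phi^{-1}+o(1))Y,\qquad Y>\big(\phi(1-\phi^3/K)+o(1)\big)X.$$
The first inequality gives $Y<(1+o(1))X$. This contradicts the second, because $\phi(1-\phi^3/K)>1$.

**Part (c), lower bound.** For $\gamma\le1/3$, put $\theta=1-2\gamma$ and $\varepsilon=\gamma\phi^{-5}/\theta<3\gamma/4$. We show that
$$w(v)=\begin{cases}v(1-v),&v\le1/2,\\1/4,&v\ge1/2\end{cases}$$
is a gauge on $[\varepsilon/(1-\gamma),\,\theta/\gamma]$. By scaling, this gives
$$\kappa^*(\gamma)>\phi^5(1-\gamma)(1-2\gamma)^2/\gamma^2,$$
which completes the proof.

Let $h(v)=w(v)/v\in(0,1]$. Let $\beta$ be the maximum of $2h(v)-L(1+h(v))/v$ over the interval. Evaluating at $v=L$ shows that $\beta\ge-2$. Hence $|2v-L|\,h(v)\le L+\beta v$ on both sides of $L/2$, and so $W\le(1+\beta)L$. Fix a maximizing $v$, and write $h=h(v)$, $A=v/(1+h)$ and $t=\gamma L$. Then
$$\gamma W\le(1+2h)t-\frac{t^2}{\gamma A}.$$
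With $\xi=\min(u,1/2)$, we have $w(u)=(1-2\xi)u+\xi^2$. Since $u\ge t+\varepsilon$,
$$w(u)\ge(1-2\xi)t+S,\qquad S=(\xi-\varepsilon)^2+\varepsilon(1-\varepsilon)>0.$$
Maximizing over $t$ and then applying the Cauchy–Schwarz inequality gives
$$\gamma W-(1-2\xi)t\le\gamma A(h+\xi)^2\le\gamma A\Big(1+\frac{(h+\varepsilon)^2}{\varepsilon(1-\varepsilon)}\Big)S.$$
Thus (2) holds if the coefficient of $S$ is less than $1$, which is equivalent to
$$\theta\phi^5Ah^2+\gamma A(1+2h)+\varepsilon<1.\tag{10}$$

For $v\le1/2$, we have $Ah^2=h^2(1-h)/(1+h)$, whose maximum is $\phi^{-5}$, attained at $h=1/\phi$. For $v\ge1/2$, we have $Ah^2=1/(16v+4)$. Since $\phi^5<12$, in all cases $\phi^5Ah^2\le\min(1,1/v)$. Also $A(1+2h)\le v+w(v)\le v+1/4$.

Finally, $\theta\min(1,1/v)+\gamma v\le\theta+\gamma$. This is immediate for $v\le1$. On $[1,\theta/\gamma]$, it follows from convexity and equality at both endpoints. The left side of (10) is therefore at most $\theta+5\gamma/4+\varepsilon<1$. ∎
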